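# Blind Off-the-grid Recovery of Random Time and Frequency Shifts with Two or More Measurement Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $R$ antennas records $L$ samples of a superposition of $s$ delayed and Doppler-shifted copies of one waveform. Atomic norm guarantees for this problem require the waveform to be known, or to lie in a known subspace of low dimension. We show that for random scenes neither is needed once $R\ge 2$. We assume that the shifts are independent and uniform, that the attenuation vectors have independent uniform directions and polylogarithmic dynamic range, and that the waveform has a noise-like ambiguity function. Independent Gaussian samples or QAM symbols give such a waveform with high probability. If $s$ is known, $s\ge\operatorname{polylog}L$, $R\le L$ and
$$L\ \ge\ s\,(1+s/R)\operatorname{polylog}L,$$
then with probability $1-o(1)$ a polynomial-time algorithm recovers the waveform, the continuous shifts and the attenuations, up to the inherent common shift and scaling. It converges geometrically to the exact values without noise, and it is stable in white Gaussian noise at polylogarithmic signal-to-noise ratio. Thus two antennas resolve $\sqrt L/\operatorname{polylog}L$ targets, and $R\ge s$ antennas resolve $L/\operatorname{polylog}L$ targets. With one antenna, exact recovery is impossible.

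## 1. Introduction

In radar and in mobile communications, a transmitted waveform $x(t)$ reaches an antenna array along several paths. Antenna $m$ receives
$$y_m(t)=\sum_{j=1}^s b_{jm}\,x(t-\bar\tau_j)\,e^{\mathrm i2\pi\bar\nu_jt},\qquad m=1,\dots,R. \tag{1}$$
The delays $\bar\tau_j$ and Doppler shifts $\bar\nu_j$ are continuous parameters shared by all antennas. Sampling (1) gives multiple measurement vectors (MMVs) of length $L$.

Safari, Daei and Haddadi [1] asked what is gained from having several such vectors. For a known random waveform, their recovery condition is essentially $L\gtrsim s\log^2L\,(1+R^{-1}\log L)$. The gain over one antenna is logarithmic. It cannot be larger, because one antenna already handles $L/\operatorname{polylog}L$ targets [2], and the attenuations are not determined when $s>L$.

This paper proves a gain of a different kind: **with a second antenna, the receiver does not need to know the waveform.** An unknown waveform arises in a passive radar that has no reference channel, and in a receiver that must decode an OFDM block without pilots. All $L$ samples of $x$ are then unknown, so one antenna provides fewer equations than unknowns.

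We consider uniformly random scenes with at least polylogarithmically many paths of comparable strength, and noise-like waveforms. For these we show that $R\ge2$ antennas recover the scene and the waveform in polynomial time when $s\le\sqrt{RL}/\operatorname{polylog}L$ and $R\le L$. No path needs to dominate, and no array geometry is used.

The proof has three parts.

1. The matrix-valued ambiguity function of the received signals has a peak at each *difference* of two shifts. The singular vectors of one peak act as two beamformers, and comparing their outputs locates every target approximately.
2. Fractional time and frequency shifts of finite vectors do not form a group. A common Doppler offset is therefore only an approximate symmetry, which produces many near-solutions. Giving the unknown waveform a slightly wider band turns them into exact solutions.
3. The remaining nonlinear least-squares problem is well conditioned, even for $R=2$. We prove this by holding out a small fraction of the targets and comparing a Sylvester matrix of the others with a Gaussian matrix.

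### 1.1 Related Works and Key Differences

Heckel, Morgenshtern and Soltanolkotabi [2] treat one antenna and a known waveform. The MMV result [1] combines their construction with a concentration bound of Yang, Tang, Eldar and Xie [3]. Both [1] and [2] allow every separated set of shifts and arbitrary magnitudes. We require random shifts and a bounded dynamic range, so our theorem does not contain theirs.

The closest blind result is that of Suliman and Dai [4]. They allow a different waveform on each path, but all waveforms must lie in a *known* random subspace of dimension $K$, and they need $L\gtrsim sK$ up to logarithms. That condition cannot hold in our setting, where $K=L$. The multi-antenna method of [5] also uses subspace models.

Blind identification from several outputs is classical for time-invariant channels [6] and for basis expansion models [7]. When only delays or only Doppler shifts are present, (1) becomes a calibration or jointly sparse deconvolution problem [8, 9, 10]. The shift operators then commute and can be diagonalized together, which is impossible here. We know of no earlier polynomial-time guarantee of exact recovery for (1) with two antennas, polynomially many off-grid targets and no subspace model.

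Several ingredients are borrowed.

- Finding a set from its differences with the help of two reference points is familiar from sparse phase retrieval [11].
- Initialization followed by gradient descent is standard in blind deconvolution [12], and Sylvester matrices appear in [6].
- Our uniform bound on sums of shift operators follows from a theorem of Liu [13]; see also Aubrun [14].
- The Gaussian comparison is a theorem of Brailovskaya and van Handel [15]. A similar comparison for sums of Pauli operators is used in [16].

### 1.2 Notations

We write $\mathrm e(t)=e^{\mathrm i2\pi t}$ and $\mathbb T=\mathbb R/\mathbb Z$. The distance from $t$ to the nearest integer is $|t|_{\mathbb T}$, and on $\mathbb T^2$ we take the larger of the two coordinate distances. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. The orthogonal projector onto a subspace $\mathcal Z$ is $P_{\mathcal Z}$, and $P^\perp=I-P$. The letters $c,C$ denote positive numerical constants that may change from line to line.

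Let $L=2N+1$ and $D_N(t)=\frac1L\sum_{|n|\le N}\mathrm e(nt)$. For $d\in\mathbb T^2$, put
$$\mathcal D(d)=D_N(d_1)D_N(d_2),\qquad \omega(d)=\frac1{(1+L|d_1|_{\mathbb T})(1+L|d_2|_{\mathbb T})}.$$

## 2. System Model and Recovery via Ambiguity Matrices

We use the sampled model of [1, 2]. Vectors in $\mathbb C^L$ are indexed by $p=-N,\dots,N$. Let $f_n=L^{-1/2}(\mathrm e(pn/L))_p$, and define unitary matrices by
$$F_\nu=\operatorname{diag}(\mathrm e(p\nu)),\qquad T_\tau f_n=\mathrm e(-n\tau)f_n\quad(|n|\le N),\qquad U(r)=F_\nu T_\tau ,$$
where $r=(\tau,\nu)\in\mathbb T^2$. The observation is
$$Y=\sum_{j=1}^sU(r_j)\,x\,b_j^H+W\in\mathbb C^{L\times R},\qquad \|x\|=1. \tag{2}$$
The noise $W$ is independent of the scene and has independent $\mathcal{CN}(0,\sigma^2)$ entries, where $\sigma=0$ is allowed. We set $\mathrm{SNR}=s/(\sigma^2RL)$.

**Assumption 1 (scene).** The $r_j$ are uniform on $\mathbb T^2$. We have $b_j=c_j\varphi_j$, where $c_j\in[1,\kappa]$ is deterministic and $\varphi_j$ is uniform on the unit sphere of $\mathbb C^R$. All $r_j$ and $\varphi_j$ are independent.

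**Assumption 2 (waveform).** The vector $x$ is fixed, and for some $\mu\ge1$,
$$\Big|x^HVx-\tfrac1L\operatorname{tr}V\Big|\le\frac{\mu}{\sqrt L}\qquad\text{for all }V=T_{t_1}F_\alpha T_{t_2}F_\beta T_{t_3}. \tag{3}$$

### 2.1 The enlarged model and its symmetries

Let $z_n=f_n^Hx$ for $|n|\le N$, and $z_n=0$ otherwise. Define
$$[\Pi(r)]_{pn}=L^{-1/2}\,\mathrm e(p\nu+pn/L-n\tau),$$
so that $\Pi(r)z=U(r)x$. The algorithm lets $n$ range over $\mathcal I=\{|n|\le1.1N\}$. Its unknown is $\theta=(w,(r_j'),(b_j'))$ with $w\in\mathbb C^{\mathcal I}$, and its forward map is
$$\mathcal F(\theta)=s^{-1/2}\sum_j\Pi(r_j')\,w\,b_j'^H .$$

We call $\theta$ a *version of the truth* if, after relabeling the targets,
$$w_n=\bar\lambda^{-1}\mathrm e(n\tau_0)z_{n+k},\qquad r_j'=r_j+(\tau_0,k/L),\qquad b_j'=\lambda\,\mathrm e(k\tau_j)\,b_j \tag{4}$$
for some $\tau_0\in\mathbb T$, some integer $|k|\le0.1N$, and some $\lambda\in\mathbb C$ with $\frac12\le|\lambda|\le2\kappa$. Substitution gives $\Pi(r_j')wb_j'^H=U(r_j)xb_j^H$ for each $j$. A version therefore reproduces every individual path and every difference $r_i-r_j$ exactly.

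For an increment $\dot\theta=(\dot w,(\dot r_j),(\dot b_j))$ we use the norms
$$\|\dot\theta\|^2=\|\dot w\|^2+\frac1s\sum_j\big(L^2\|\dot r_j\|^2+\|\dot b_j\|^2\big),\qquad \|\dot\theta\|_\infty=\max_j\big\{\|\dot w\|,\ L|\dot\tau_j|,\ L|\dot\nu_j|,\ \|\dot b_j\|\big\}.$$

### 2.2 The algorithm

The inputs are $Y$, $s$, the bounds $\kappa,\mu$, and a failure probability $\delta\in(0,1)$. With large numerical constants $C_0,C_1$, put
$$\ell=C_0\kappa\mu\delta^{-1}\log L,\qquad\varepsilon=\ell^{-C_1},\qquad\rho=1+s/R.$$
Let $\Omega\subset\mathbb T^2$ be the uniform grid with $\lceil L/\varepsilon\rceil$ points per axis. Define the $R\times R$ *ambiguity matrix*
$$M(r,r')=Y^HU(r)U(r')^HY .$$
Call $(r,r')\in\Omega^2$ *admissible* if $\omega(r-r')\le\varepsilon^4/\rho$.

**Step 1 (anchors).** An admissible $(q_1,q_2)$ is an *anchor* if the following hold.

- The delay coordinate $t$ of $q_1-q_2$ satisfies $|t|_{\mathbb T}\ge\frac14$ and $|Lt|_{\mathbb T}\ge\frac14$.
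- The two largest singular values of $M(q_1,q_2)$ satisfy $\sigma_1\ge\frac12$ and $\sigma_2\le\sqrt\varepsilon$.
- We have $\|M(r,r')\|\le\sigma_1+\sqrt\varepsilon$ for all $r,r'\in\Omega$ with $\omega(r-r'-q_1+q_2)\ge\varepsilon^2$.

**Step 2 (scan).** For each anchor, let $\psi_1,\psi_2$ be the leading left and right singular vectors of $M(q_1,q_2)$. For $m=1,2$, put $u_m(r)=M(r,q_m)\psi_m$ if $(r,q_m)$ is admissible, and $u_m(r)=0$ otherwise. *Mark* $r\in\Omega$ if
$$\|u_1(r)\|,\|u_2(r)\|\ge\tfrac12\quad\text{and}\quad|u_1(r)^Hu_2(r)|\ge\tfrac34\|u_1(r)\|\,\|u_2(r)\|.$$
Go through the marked points in decreasing order of $\|u_1\|$. Keep $r$ unless $\omega(r-r')\ge\varepsilon^2$ for a point $r'$ already kept.

**Step 3 (initialization).** Choose any anchor for which exactly $s-2$ points are kept, and call these points $\hat r_3,\dots,\hat r_s$. Set $\hat r_1=q_1$, $\hat r_2=q_2$, and
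$$\hat b_j=u_1(\hat r_j)\quad(j\ge2),\qquad\hat b_1=u_2(q_1)\,\frac{u_2(\hat r_3)^Hu_1(\hat r_3)}{\|u_2(\hat r_3)\|^2}.$$
With these values fixed, let $\hat w$ minimize $\mathcal L(\theta)=\frac12\|\mathcal F(\theta)-s^{-1/2}Y\|_F^2$ over $w$. Put $\theta^0=(\hat w,(\hat r_j),(\hat b_j))$.

**Step 4 (refinement).** Let $\mathcal C$ be the convex set defined by
$$\|\theta-\theta^0\|_\infty\le\varepsilon^{1/10},\qquad\hat w^H(w-\hat w)=0,\qquad\sum_j(\tau_j'-\hat\tau_j)=0.$$
Iterate $\theta^{t+1}=\operatorname{proj}_{\mathcal C}\big(\theta^t-\varepsilon\nabla\mathcal L(\theta^t)\big)$. The gradient and the projection refer to the norm $\|\cdot\|$.

## 3. Main Result

**Theorem 1.** *There are numerical constants $C_0,C_1,C$ with the following property. Suppose that Assumptions 1 and 2 hold, that $2\le R\le L$, and that*
$$L\ge\ell^C s\Big(1+\frac sR\Big),\qquad s\ge\ell^C,\qquad\mathrm{SNR}\ge\ell^C. \tag{5}$$
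*Then, with probability at least $1-\delta$, Step 3 finds an anchor and there is a version $\theta^\star$ of the truth such that*
$$\|\theta^t-\theta^\star\|\le\exp(-t/\ell^C)+\frac{\ell^C}{\sqrt{\mathrm{SNR}}}\qquad\text{for all }t\ge0.$$
*Steps 1–3, and each iteration of Step 4, use a number of arithmetic operations and singular value decompositions that is polynomial in $L$.*

Proof. See Appendix 5.6.

**Remark (admissible waveforms).** Let $x$ be a normalized vector of i.i.d. centered sub-Gaussian entries, in time or in frequency. The entries may be real, or complex with independent real and imaginary parts. The Hanson–Wright inequality [19] and a net of mesh $L^{-2}$ in the five parameters give (3) with $\mu=O(\sqrt{\log L})$, with probability at least $1-1/L$. This covers the Gaussian probe of [1, 2] and an OFDM block of random QAM symbols. For polylogarithmic $\kappa$ and $\delta=1/\log L$, the factor $\ell^C$ is then polylogarithmic.

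**Remark (two antennas are necessary).** If $R=1$ and $W=0$, then $Y=Hx$ with $H=\sum_j\bar b_jU(r_j)$. The determinant of $H$ is a nonzero polynomial in the phases $\bar\varphi_j$, so $H$ is almost surely invertible. For a complex Gaussian $x$, whose norm we absorb in the $c_j$, the observation then has an everywhere positive density given the scene. The posterior law of the scene is therefore absolutely continuous. For $s\ge2$, every estimator finds the differences $r_i-r_j$ exactly with probability zero.

**Remark (number of targets).** For $R\ge s$, the first condition in (5) reads $L\gtrsim\ell^Cs$. This is optimal up to the factor $\ell^C$, even for a known waveform. For $R=2$ it allows $s$ of order $\sqrt L/\ell^{C/2}$. We do not prove that the term $s^2/R$ is necessary.

Two propositions carry the proof. We call an event *likely* if it fails with probability $O(1/\ell)$. We write $\tilde O(A)$ for a quantity of norm at most $\ell^cA$, where the numerical constant $c$ **does not depend on $C_1$**. Both propositions assume the hypotheses of Theorem 1.

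**Proposition 1.** *It is likely that some anchor yields exactly $s-2$ points, and that for every such anchor there is a version (4) with*
$$L|\hat r_j-r_j'|_{\mathbb T}+\|\hat b_j-b_j'\|=\tilde O(\varepsilon^{1/8})\qquad\text{for all }j.$$

In the second proposition the columns of $\Pi$ range over $\mathcal I^+=\{|n|\le1.2N\}$. Put $\Delta_1=\operatorname{diag}(-2\pi\mathrm in/L)$, $\Delta_2=\operatorname{diag}(2\pi\mathrm ip/L)$, and
$$a^{(0)}(r)=\Pi(r)z,\qquad a^{(1)}(r)=\Pi(r)\Delta_1z,\qquad a^{(2)}(r)=\Delta_2\Pi(r)z.$$
These are $U(r)x$ and its two partial derivatives divided by $L$. Let $\mathcal A(r)$ be their span, and let $\mathcal V(r)$ be the space of $L\times R$ matrices with columns in $\mathcal A(r)$. Finally, set
$$\mathcal Z=\operatorname{span}\{z,\Delta_1z\},\qquad\mathcal Hw=s^{-1/2}\sum_j\Pi(r_j)\,w\,b_j^H .$$

**Proposition 2.** *It is likely that, for all $w\in\mathbb C^{\mathcal I^+}$ and all $v\in\sum_j\mathcal V(r_j)$,*
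$$\operatorname{dist}(w,\mathcal Z)=\tilde O\big(\|\mathcal Hw+v\|_F\big).$$

Thus a small change of the scene can compensate for a change of the waveform only along the two directions that correspond to scaling and delay.

## 4. Conclusion

For uniformly random scenes with sufficiently many paths of comparable strength, and for noise-like waveforms, a second measurement vector replaces knowledge of the waveform. With $R\ge s$ antennas, not knowing the waveform costs at most a polylogarithmic factor in the number of samples. The result is asymptotic: the exponent $C$ is large, and the anchor search has not been optimized or tested numerically. Arbitrary separated shifts, very small $s$, and the optimal dependence on $R$ remain open.

## 5. Appendix

We take $C=100C_1$, so that (5) becomes
$$s\rho\le\varepsilon^{100}L,\qquad s\ge\varepsilon^{-100},\qquad\mathrm{SNR}\ge\varepsilon^{-100}. \tag{6}$$
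The constant $C_1$ is chosen last. Hence each of the finitely many terms $\tilde O(\varepsilon^a)$, $a>0$, is smaller than any fixed power of $1/\ell$ that we need. Only a bounded number of likely events is used, so a large $C_0$ makes the total failure probability at most $\delta$.

### 5.1 Preliminaries

We use four published results.

**(T1) Matrix Bernstein inequality [17].** Let $Z_j$ be independent centered matrices with dimensions at most $L^3$ and $\|Z_j\|\le K$. Let $v$ bound the norms of $\sum\mathbb EZ_jZ_j^H$ and $\sum\mathbb EZ_j^HZ_j$. Then $\|\sum Z_j\|=O(\sqrt{v\log L}+K\log L)$ with probability at least $1-L^{-100}$.

**(T2) Decoupling [18].** Let $\xi_i$ be independent, let $(\xi_i')$ be an independent copy, and let $g_{ij}$ take values in a Banach space. Then
$$\mathbb P\Big(\Big\|\sum_{i\ne j}g_{ij}(\xi_i,\xi_j)\Big\|\ge t\Big)\le C\,\mathbb P\Big(C\Big\|\sum_{i\ne j}g_{ij}(\xi_i,\xi_j')\Big\|\ge t\Big).$$

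**(T3) Rank-one restricted isometry [13, Theorem 2.1].** Consider an orthonormal basis of $\mathbb C^{L\times L}$ whose elements have operator norm $L^{-1/2}$. Draw $S_1,\dots,S_m$ from it independently and uniformly, where $m=\lceil AL\log^6L\rceil\le L^2$ and $A\ge C$. With probability at least $1-Ce^{-cA}$, every rank-one $X$ satisfies
$$\frac{L^2}m\sum_j|\operatorname{tr}S_j^HX|^2\le4\|X\|_F^2.$$

**(T4) Spectrum universality [15, Section 2.2.1].** Let $X=Z_0+\sum_jZ_j$ be a $d\times d$ Hermitian matrix, where $Z_0$ is deterministic and the $Z_j$ are independent, centered, Hermitian and of norm at most $K$. Let $G$ be Gaussian with the same mean and covariance. Put
$$v=\|\mathbb E(X-Z_0)^2\|,\qquad v_*=\sup_{\|y\|=\|y'\|=1}\mathbb E|y^H(X-Z_0)y'|^2.$$
With probability at least $1-de^{-t}$, the spectra of $X$ and $G$ are within Hausdorff distance $C\big(\sqrt{v_*t}+(Kvt^2)^{1/3}+Kt\big)$.

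We also need some elementary facts. The triangle inequality and the bound $\int\omega=O(L^{-2}\log^2L)$ give
$$\omega(d+d')\ge\omega(d)\omega(d'),\qquad\operatorname{meas}\{\omega\ge t\}=\tilde O(t^{-1}L^{-2}). \tag{7}$$

The entries of $\sqrt L\,\Pi(r)$ are orthonormal functions on $\mathbb T^2$. Hence, for uniform $r$,
$$\mathbb E\,\Pi^HX\Pi=\tfrac{\operatorname{tr}X}LI,\qquad\mathbb E\,\Pi X\Pi^H=\tfrac{\operatorname{tr}X}LI. \tag{8}$$
Moreover $\|\Pi(r)\|\le\sqrt2$, $\|a^{(m)}(r)\|\le\pi$ and $\mathbb E\,a^{(m)}a^{(m)H}\preceq\pi^2I/L$.

The difference in (3) is a trigonometric polynomial of degree at most $N$ in each parameter. By Bernstein's polynomial inequality, applying $L^{-1}\partial$ in any parameter multiplies the bound (3) by at most $\pi$. Also $|L^{-m}D_N^{(m)}(t)|\le C/(1+L|t|_{\mathbb T})$ for $m\le2$, and $\frac1L\operatorname{tr}U(r)^HU(r')=\mathcal D(r-r')$. It follows that
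$$|a^{(m)}(r)^Ha^{(m')}(r')|\le C\omega(r-r')+C\mu L^{-1/2}, \tag{9}$$
$$\big[a^{(m)}(r)^Ha^{(m')}(r)\big]_{m,m'}=\operatorname{diag}\big(1,\tfrac{\pi^2}3,\tfrac{\pi^2}3\big)+O(\mu L^{-1/2}). \tag{10}$$

### 5.2 The trace kernel and the geometry of the scene

Define
$$K_{ij}(r,r')=\tfrac1L\operatorname{tr}\big[U(r_i)^HU(r)U(r')^HU(r_j)\big].$$

**Lemma 1.** *(a) We have $|K_{ij}(r,r')|\le C\log L\cdot\omega(r-r'-r_i+r_j)$.*

*(b) Suppose that $|K_{ij}(r,r')|\ge1-\eta^2$ with $\eta\le c$, and that $|\tau-\tau'|_{\mathbb T}$ and $|L(\tau-\tau')|_{\mathbb T}$ are at least $\frac14$. Then there is $g=(\tau_0,k/L)$, with $k$ an integer and $|k|=O(\eta^2L)$, such that $r-r_i$ and $r'-r_j$ are both within $O(\eta/L)$ of $g$.*

*Proof.* We have $K_{ij}=\frac1L\operatorname{tr}(T_{t_1}F_\alpha T_{t_2}F_\beta)$, where
$$t_1=\tau_j-\tau_i,\quad t_2=\tau-\tau',\quad\alpha=\nu-\nu_i,\quad\beta=\nu_j-\nu'.$$
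Let $[p]$ be the representative of $p$ modulo $L$ in $[-N,N]$. Since $[T_t]_{pq}=D_N(\frac{p-q}L-t)$,
$$K_{ij}=\sum_{|l|\le N}D_N(\tfrac lL+t_1)D_N(\tfrac lL-t_2)E_l(\alpha,\beta),\qquad E_l(\alpha,\beta)=\frac1L\sum_{|p|\le N}\mathrm e(\alpha p+\beta[p-l]).$$
Up to a common phase, the terms of $E_l$ are $\mathrm e((\alpha+\beta)p)$, multiplied by $\mathrm e(\pm L\beta)$ on an end interval of $|l|$ points. Summing two geometric series gives $|E_l|\le C/(1+L|\alpha+\beta|_{\mathbb T})$. For each $l$, one of the two Dirichlet factors is at most $C/(1+L|t_1+t_2|_{\mathbb T})$. The absolute values of either factor sum to $O(\log L)$. This proves (a).

For (b), we first show that
$$|E_l(\alpha,\beta)|\ge1-\eta^2\ \Longrightarrow\ |\alpha+\beta|_{\mathbb T}=O(\eta/L)\ \text{ and }\ |l|\,|\mathrm e(L\beta)-1|^2=O(\eta^2L). \tag{11}$$
Under the hypothesis, the terms of $E_l$ are within mean square distance $2\eta^2$ of a unimodular constant. The complement of the end interval has at least $L/2$ points, and there the average of $\mathrm e((\alpha+\beta)p)$ has modulus at least $1-2\eta^2$. This gives the first conclusion. Then $\mathrm e((\alpha+\beta)p)=1+O(\eta)$ for all $p$, and comparing the two intervals gives the second.

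Now let $l/L$ be the multiple of $1/L$ nearest to $t_2$. Then $|l|\ge L/5$ and $D_N(l/L-t_2)^2\ge4/\pi^2$. Since $\sum_lD_N(l/L-t)^2=1$ for every $t$, the Cauchy–Schwarz inequality gives
$$|K_{ij}|^2\le1-\tfrac4{\pi^2}(1-|E_l|^2).$$
By (11), there is an integer $|k|\le N$ such that $\alpha$ and $-\beta$ are within $O(\eta/L)$ of $k/L$.

Replacing $(\alpha,\beta)$ by $(k/L,-k/L)$ changes the unitary matrix $T_{t_1}F_\alpha T_{t_2}F_\beta$ by $O(\eta)$ in norm. It therefore remains within Frobenius distance $O(\eta\sqrt L)$ of a unimodular multiple of $I$, so its normalized trace has modulus $1-O(\eta^2)$. The new matrix is diagonal in the basis $(f_n)$, and this trace equals $E_k(-t_1,-t_2)$. Since $|\mathrm e(Lt_2)-1|\ge\sqrt2$, (11) gives $|t_1+t_2|_{\mathbb T}=O(\eta/L)$ and $|k|=O(\eta^2L)$. Take $\tau_0=\tau-\tau_i$. ∎

From now on a *pair* means $(i,j)$ with $i\ne j$. Let $\mathcal N(d)$ be the set of pairs with $\omega(r_i-r_j-d)\ge\varepsilon$.

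**Lemma 2.** *The following statements are likely.*

**(G1)** *Every pair has $\omega(r_i-r_j)<\varepsilon^{10}/\rho$.*

**(G2)** *For all $d\in\Omega$, $|\mathcal N(d)|\le\ell$.*

**(G3)** *If two distinct pairs satisfy $\omega(r_i-r_j-r_{i'}+r_{j'})\ge\varepsilon^{10}$, then $|\varphi_i^H\varphi_{i'}|\le\varepsilon$ and $|\varphi_j^H\varphi_{j'}|\le\varepsilon$.*

**(G4)** *Some two targets, numbered 1 and 2 here, have the following properties.*

- *(a) $|\varphi_1^H\varphi_2|\le\frac12$, $|\tau_1-\tau_2|_{\mathbb T}\ge\frac13$ and $|L(\tau_1-\tau_2)|_{\mathbb T}\ge\frac13$.*
- *(b) No pair other than $(1,2)$ has $\omega(r_i-r_j-r_1+r_2)\ge\varepsilon^{10}$.*
- *(c) If pairs $(i,j),(i',j')$ satisfy $j\ne1$, $|\varphi_j^H\varphi_1|>\varepsilon$ and $\omega(r_1+r_i-r_j-r_2-r_{i'}+r_{j'})\ge\varepsilon^{10}$, then $i=2$ and $i'=1$.*

*Proof.* A nonzero integer combination of the $r_j$ is uniform on $\mathbb T^2$. By (7), (G1) fails with probability $\tilde O(s^2\rho\,\varepsilon^{-10}L^{-2})$, which is negligible by (6).

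Under (G1), the pairs in $\mathcal N(d)$ have distinct first indices and distinct second indices. So at least a third of them can be chosen with no index in common. The probability of finding $m$ such disjoint pairs is at most $\big(\tilde O(s^2\varepsilon^{-1}L^{-2})\big)^m\le e^{-m}$. A union bound over $\Omega$ gives (G2).

For $i\neq i'$,
$$\mathbb P(|\varphi_i^H\varphi_{i'}|>\varepsilon)=(1-\varepsilon^2)^{R-1}\le C(R\varepsilon^2)^{-2}.$$
In (G3) the integer combination is nonzero, and (G1) forces $i\ne i'$ and $j\ne j'$. The failure probability is therefore
$$\tilde O\big(s^4\varepsilon^{-14}R^{-2}L^{-2}\big)=\tilde O(\varepsilon^{186}).\tag{12}$$

For (G4), fix $\lceil\ell\rceil$ disjoint pairs. Each satisfies (a) independently with probability at least $c$, so it is likely that one does. Each violates (b) with probability $\tilde O(s^2\varepsilon^{-10}L^{-2})$.

The combination in (c) vanishes identically only if the multisets $\{1,i,j'\}$ and $\{j,2,i'\}$ agree. Since $j\notin\{1,i\}$, this forces $j=j'$, $i=2$ and $i'=1$. All other choices of indices are covered by the bound (12). So it is likely that all the fixed pairs satisfy (b) and (c). ∎

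### 5.3 Showing that the cross terms are small

**Lemma 3.** *Let $u,u'\in\{a^{(0)},a^{(1)},a^{(2)}\}$, let $Q$ be a fixed unitary matrix, and fix $d\in\mathbb T^2$. Suppose that*
$$h(r,r')=u(r)^HQu'(r')\,\mathbf 1\{\omega(r-r'-d)<\varepsilon\}$$
*is $\tilde O(\varepsilon)$ everywhere. Let $\beta_j=b_j$ for all $j$, or let $\beta_j$ be the $j$th coordinate vector of $\mathbb C^s$ times an independent random sign. With probability at least $1-L^{-20}$,*
$$\Big\|\sum_{i\ne j}h(r_i,r_j)\beta_i\beta_j^H\Big\|=\tilde O(\varepsilon).$$

*Proof.* Let $m\in\{R,s\}$ be the dimension of $\beta_j$. In both cases $\sum_j\mathbb E\beta_j\beta_j^H\preceq\kappa^2(s/m)I$ and $s/m\le\rho$. By (T2), it suffices to bound
$$\sum_i\beta_iv_i(r_i)^H,\qquad v_i(r)^H=\sum_{j\ne i}h(r,r_j')\beta_j'^H,$$
where the primed variables are independent copies. The next two estimates hold for all $i$ with probability at least $1-L^{-90}$.

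First, apply (T1) conditionally on $r_i$. The terms are $\tilde O(\varepsilon)$, and their total variance is $\tilde O(s/L)$ by (8). Hence $\|v_i(r_i)\|=\tilde O(\varepsilon)$.

Second,
$$\int v_i(r)v_i(r)^H\,dr\preceq\tilde O(\rho/L)\,I. \tag{13}$$
To see this, put $Y_i'=\sum_{j\ne i}u'(r_j')\beta_j'^H$. By (T1), $\|Y_i'\|^2=\tilde O(\rho)$. Without the indicator, $v_i(r)^H$ would equal $u(r)^HQY_i'$, which satisfies (13) by (8).

The terms removed by the indicator are supported on a set of $r$ of measure $\tilde O(s\varepsilon^{-1}L^{-2})\le1/L$. If terms $j$ and $j'$ are removed at the same $r$, then $\omega(r_j'-r_{j'}')\ge\varepsilon^2$. By (7), a given $j$ has 100 such neighbours with probability at most $L^{-100}$. The removed part is thus $\tilde O(1)$ everywhere, which proves (13).

Now condition on the primed variables, and replace $v_i(r_i)$ by zero when it exceeds the first estimate. The matrices $\beta_iv_i(r_i)^H$ are then independent, centered and $\tilde O(\varepsilon)$. By (13), their two variance parameters are $\tilde O(s\rho/L)$ and $\tilde O(\frac sm\cdot\frac{m\rho}L)$. Apply (T1) and (6). ∎

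**Lemma 4.** *The following statements are likely.*

*(a) For all admissible $(r,r')$,*
$$M(r,r')=\sum_{(i,j)\in\mathcal N(r-r')}K_{ij}(r,r')\,b_ib_j^H+\tilde O(\varepsilon).$$

*(b) For all $v_j\in\mathcal A(r_j)$, we have $\|\sum_jv_j\|^2=(1+\tilde O(\varepsilon))\sum_j\|v_j\|^2$.*

*Proof.* (a) Put $Q=U(r)U(r')^H$ and $Y_0=Y-W$. Then
$$Y_0^HQY_0=\sum_{i,j}k_{ij}b_ib_j^H,\qquad k_{ij}=a^{(0)}(r_i)^HQa^{(0)}(r_j),$$
and $|k_{ij}-K_{ij}|\le\mu/\sqrt L$ by (3).

By (T1), $\|\sum_jb_jb_j^H\|=\tilde O(\rho)$. By Lemma 1(a), the terms with $i=j$ therefore contribute $\tilde O\big(\rho\,\omega(r-r')+\rho L^{-1/2}\big)$. This is $\tilde O(\varepsilon)$, by admissibility and $\rho^2\le s\rho$.

The pairs outside $\mathcal N(r-r')$ contribute $\tilde O(\varepsilon)$, by Lemmas 1(a) and 3 and a union bound over $|\Omega|^2\le L^8$ choices. Inside $\mathcal N(r-r')$, (G2) lets us replace $k_{ij}$ by $K_{ij}$.

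It remains to bound the noise terms. By (T1), $\|Y_0\|^2=\tilde O(\rho)$, and $Y_0$ has rank at most $R$. Hence $Y_0^HQW$ and $W^HQY_0$ are $\tilde O(\sigma\sqrt{\rho R})$. The Hanson–Wright inequality and a net of the unit sphere of $\mathbb C^R$ give
$$\|W^HQW\|\le\sigma^2L\,|\mathcal D(r-r')|+\tilde O(\sigma^2\sqrt{LR}).$$
These bounds hold simultaneously on $\Omega^2$ with probability at least $1-1/L$. Since $\sigma^2\le s/(RL)$, they are all $\tilde O(\varepsilon)$.

(b) Apply Lemma 3 with $Q=I$, $d=0$ and signed coordinate vectors to the nine choices of $u,u'$. Its hypothesis is (9), and $\mathcal N(0)$ is empty by (G1). So the Gram matrix of the $3s$ vectors $a^{(m)}(r_j)$ is within $\tilde O(\varepsilon)$ of its block diagonal, which is given by (10). ∎

### 5.4 Proof of Proposition 1

We work on the events of Lemmas 2 and 4, and use (7) repeatedly. By (G2) and (G3), as $(i,j)$ runs through $\mathcal N(d)$, the vectors $\varphi_i$ are orthonormal up to $\tilde O(\varepsilon)$, and so are the vectors $\varphi_j$. Up to $\tilde O(\varepsilon)$, the singular values of an admissible $M(r,r')$ are therefore the numbers $c_ic_j|K_{ij}(r,r')|$ for $(i,j)\in\mathcal N(r-r')$, together with zeros.

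#### 5.4.1 Showing that every anchor is a shifted pair of targets

Let $(q_1,q_2)$ be an anchor. The conditions on $\sigma_1$ and $\sigma_2$ single out one pair in $\mathcal N(q_1-q_2)$, which we number $(1,2)$, such that
$$M(q_1,q_2)=K_{12}(q_1,q_2)\,b_1b_2^H+\tilde O(\sqrt\varepsilon).$$
Hence $\psi_m$ equals $\varphi_m$ up to a phase and an error $\tilde O(\sqrt\varepsilon)$.

The point of $\Omega^2$ nearest to $(r_1,r_2)$ is admissible by (G1), has $K_{12}=1+O(\varepsilon)$, and is tested in the third anchor condition. Therefore $|K_{12}(q_1,q_2)|\ge1-\tilde O(\sqrt\varepsilon)$. Lemma 1(b) gives $g=(\tau_0,k/L)$ with
$$|k|=\tilde O(\sqrt\varepsilon L),\qquad L|q_m-r_m-g|_{\mathbb T}=\tilde O(\varepsilon^{1/4})\quad(m=1,2).$$
Put
$$\tilde r_j=r_j+g,\qquad\tilde b_j=\mathrm e(k\tau_j)b_j,\qquad\lambda_m=\tilde b_m^H\psi_m,\qquad\mathcal B_j=\{r\in\Omega:\omega(r-\tilde r_j)\ge\varepsilon^3\}.$$
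Then $|\lambda_m|=c_m+\tilde O(\sqrt\varepsilon)$, and the sets $\mathcal B_j$ are disjoint by (G1).

#### 5.4.2 Showing that every anchor finds all targets

We claim that, for $m\in\{1,2\}$, $i\ne m$ and $r\in\mathcal B_i$,
$$u_m(r)=\lambda_m\mathcal D(r-\tilde r_i)\,\tilde b_i+\tilde O(\varepsilon^{1/4}). \tag{14}$$
By (G1), $(r,q_m)$ is admissible. By (G3), every pair $(i',j')\ne(i,m)$ in $\mathcal N(r-q_m)$ has $|\varphi_{j'}^H\varphi_m|\le\varepsilon$. Hence
$$u_m(r)=K_{im}(r,q_m)\,b_ib_m^H\psi_m+\tilde O(\sqrt\varepsilon).$$
This also holds if $(i,m)\notin\mathcal N(r-q_m)$, because then $K_{im}=\tilde O(\varepsilon)$.

The matrices $U(r_j)U(g)$ and $\mathrm e(-k\tau_j)U(\tilde r_j)$ agree on all but $|k|$ of the vectors $f_n$. Conjugating by $U(g)$ inside the trace thus gives
$$K_{im}(r,q_m)=\mathrm e(k\tau_i-k\tau_m)\,\mathcal D(r-\tilde r_i)+\tilde O(\varepsilon^{1/4}),$$
which proves (14).

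Fix $i\ge3$. By (14), the grid point nearest to $\tilde r_i$ is marked. Let $\hat r_i$ be the first marked point of $\mathcal B_i$ in the order of Step 2. Then $|\mathcal D(\hat r_i-\tilde r_i)|\ge1-\tilde O(\varepsilon^{1/4})$, so
$$L|\hat r_i-\tilde r_i|_{\mathbb T}=\tilde O(\varepsilon^{1/8}).$$
Any point that could suppress $\hat r_i$ lies in $\mathcal B_i$, so $\hat r_i$ is kept. Every other marked $r\in\mathcal B_i$ has $\omega(r-\tilde r_i)\ge c\kappa^{-2}$ by (14), and is suppressed.

Thus exactly one point is kept in each of $\mathcal B_3,\dots,\mathcal B_s$. If only $s-2$ points are kept in total, they are these points. In that case (14) gives $\hat b_j=\lambda_1\tilde b_j+\tilde O(\varepsilon^{1/8})$ for every $j$. This is the required estimate, with $\lambda=\lambda_1$.

#### 5.4.3 Showing that some anchor finds nothing else

Take the two targets of (G4), and let $q_1,q_2$ be the grid points nearest to them. Every $(r,r')$ tested in Step 1 is admissible by (G1). By (G4b), it satisfies $M(r,r')=K_{12}(r,r')b_1b_2^H+\tilde O(\varepsilon)$. Together with (G4a), this shows that $(q_1,q_2)$ is an anchor, and we may take $g=0$ above.

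No point of $\mathcal B_1\cup\mathcal B_2$ is marked, since $u_m=0$ on $\mathcal B_m$. Suppose that a marked point $r$ lies in no $\mathcal B_i$. Call $(i,j)\in\mathcal N(r-q_m)$ *active for $m$* if $|\varphi_j^H\varphi_m|>\varepsilon$. The inactive pairs contribute only $\tilde O(\sqrt\varepsilon)$ to $u_m(r)$, so active pairs exist for both values of $m$.

Let $(i,j)$ be active for 1 and $(i',j')$ active for 2. We have $j\ne1$, since otherwise $r\in\mathcal B_i$. Also
$$\omega(r_1+r_i-r_j-r_2-r_{i'}+r_{j'})\ge\varepsilon^2/4.$$
By (G4c), $i=2$ and $i'=1$. Up to $\tilde O(\sqrt\varepsilon)$, therefore, $u_1(r)$ is a multiple of $\varphi_2$ and $u_2(r)$ is a multiple of $\varphi_1$. Since $|\varphi_1^H\varphi_2|\le\frac12$, the point $r$ is not marked, a contradiction. This anchor keeps exactly $s-2$ points. ∎

### 5.5 Proof of Proposition 2

Write $\Pi_j=\Pi(r_j)$ and $\mathcal V_j=\mathcal V(r_j)$. Let $P(r)$ be the projector onto $\mathcal A(r)$, and put $P_j=P(r_j)$. Since $\Pi(r)\mathcal Z\subset\mathcal A(r)$, it suffices to consider unit vectors $w\perp\mathcal Z$.

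#### 5.5.1 A uniform upper bound and an averaged lower bound

**Lemma 5.** *The following is likely. Let $\Pi'$ be $\Pi$, or a partial derivative of $\Pi$ of order $m\le2$ divided by $L^m$. For all $g\in\mathbb T^2$, all $r_j'$ within $1/L$ of $r_j+g$, and all $\gamma\in\mathbb C^s$,*
$$\Big\|\sum_j\gamma_j\Pi'(r_j')\Big\|=\tilde O(\|\gamma\|).$$
*Consequently, for all vectors $w$ and $\beta_j$,*
$$\Big\|\sum_j\Pi'(r_j')w\beta_j^H\Big\|_F^2=\tilde O\Big(\|w\|^2\sum_j\|\beta_j\|^2\Big).$$

*Proof.* Round $r_j$ to the nearest point $g_j$ of $(\frac1L\mathbb Z/\mathbb Z)^2$. The $g_j$ are independent and uniform on this lattice, and the matrices $L^{-1/2}U(\cdot)$ on the lattice form an orthonormal basis. Add further independent samples and apply (T3) with $A=\ell$. This gives $\sum_{j\le s}|y^HU(g_j)y'|^2=\tilde O(1)$ for all unit $y,y'$. Equivalently, $\|\sum_j\gamma_jU(g_j)\|=\tilde O(\|\gamma\|)$.

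Next,
$$\Pi(g_j)=U(g_j)\Pi(0),\qquad\Pi(r+d)=e^{Ld_2\Delta_2}\,\Pi(r)\,e^{Ld_1\Delta_1}.$$
So the common shift $g$ only multiplies the sum by unitary matrices. The individual offsets $d$ satisfy $L|d|_{\mathbb T}\le2$. Expand their two exponentials in power series and apply the bound to each term. The resulting series has a bounded sum because $\|\Delta_1\|,\|\Delta_2\|\le4$. Derivatives only insert factors $\Delta_1$ or $\Delta_2$. The last assertion follows column by column. ∎

**Lemma 6.** *For uniform $r$, $\ \mathbb E\,\Pi(r)^HP(r)^\perp\Pi(r)\succeq cP_{\mathcal Z}^\perp$.*

*Proof.* Let $w\perp\mathcal Z$ be a unit vector. The distance $d(\tau)=\operatorname{dist}(\Pi(r)w,\mathcal A(r))$ does not depend on $\nu$, so take $\nu=0$.

We first remove the vector $a^{(2)}$. Since $\Pi(\tau+\frac NL,0)=T_{N/L}\Pi(r)$, the number $d(\tau+\frac NL)$ is the distance from $\Pi(r)w$ to the span of $a^{(0)},a^{(1)}$ and
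$$a^{(3)}=T_{-N/L}\Delta_2T_{N/L}\,a^{(0)}.$$
By the differentiated form of (3), the Gram matrix of $a^{(0)},\dots,a^{(3)}$ can be computed from traces. Up to $O(\mu L^{-1/2})$, it is
$$1\ \oplus\ \frac{\pi^2}3\ \oplus\ \frac{\pi^2}3\begin{pmatrix}1&-1/2\\-1/2&1\end{pmatrix}.$$
This matrix is well conditioned. Subtracting the two best approximations of $\Pi(r)w$ shows that the coefficient of $a^{(2)}$ is $O(d(\tau)+d(\tau+\frac NL))$. Hence
$$\operatorname{dist}(\Pi(r)w,\Pi(r)\mathcal Z)\le C\big(d(\tau)+d(\tau+\tfrac NL)\big). \tag{15}$$

We now bound the left side from below on average. The matrix $\Pi(r)$ is an isometry on $\mathcal Z$. Put $w^\pm_n=w_{n\mp L}$ for $|n|\le N$, with missing entries read as zero. Then $w^\pm$ is supported on $\{\pm n>0.8N\}$, and $\|w^+\|^2+\|w^-\|^2\le1$. Direct multiplication gives
$$P_{\mathcal Z}\Pi(r)^H\Pi(r)w=\mathrm e(L\tau)P_{\mathcal Z}w^++\mathrm e(-L\tau)P_{\mathcal Z}w^-.$$

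By the differentiated form of (3), the first three moments of $n/N$ under the weights $|z_n|^2$ are $0,\frac13,0$, up to $O(\mu L^{-1/2})$. So every unit $y\in\mathcal Z$ satisfies
$$\Big|\sum_n\frac nN|y_n|^2\Big|\le\frac1{\sqrt3}+O(\mu L^{-1/2})\le0.6 .$$
If $y$ has squared norm $m$ on either set $\{\pm n>0.8N\}$, then $0.8m-(1-m)\le0.6$, so $m\le0.9$. Hence $\|P_{\mathcal Z}w^+\|^2+\|P_{\mathcal Z}w^-\|^2\le0.9$.

Since $\mathbb E\|\Pi(r)w\|^2=1$, the left side of (15) has mean square at least $0.1$. ∎

#### 5.5.2 The case of many antennas

Let $P$ be the projector onto $\sum_j\mathcal A(r_j)$. The minimum of $\|\mathcal Hw+v\|_F^2$ over $v$ is
$$\frac1s\sum_{i,j}(b_j^Hb_i)\,w^H\Pi_i^HP^\perp\Pi_jw. \tag{16}$$

For the terms with $i\ne j$, condition on the shifts and use (T2). Given the independent copies $b_j'$, the matrices
$$Z_i=\frac1s\Pi_i^HP^\perp\sum_{j\ne i}(b_j'^Hb_i)\Pi_j$$
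are independent and centered. Lemma 5 gives $\|Z_i\|=\tilde O(s^{-1/2})$ and $\sum_i\mathbb E\|Z_i\|^2=\tilde O(1/R)$. By (T1), it is likely that these terms contribute $\tilde O(R^{-1/2}+s^{-1/2})$, uniformly in $w$.

For the terms with $i=j$, Lemma 4(b) gives $P\preceq\sum_jP_j+\tilde O(\varepsilon)I$. Therefore
$$\frac1s\sum_ic_i^2\Pi_i^HP^\perp\Pi_i\succeq\frac1s\sum_i\Pi_i^HP_i^\perp\Pi_i-\frac1s\sum_{i\ne j}\Pi_i^HP_j\Pi_i-\tilde O(\varepsilon)I.$$
By Lemma 6 and (T1), the first sum on the right is likely to be at least $cP_{\mathcal Z}^\perp-\tilde O(s^{-1/2})I$.

After decoupling, the second sum is dominated by $\frac1s\sum_i\Pi_i^H(\sum_jP_j')\Pi_i$. The middle matrix has trace $3s$, and by Lemma 4(b) it is likely to have norm at most 2. By (8) and (T1), this sum is $\tilde O(s/L+s^{-1/2})$.

Thus (16) is at least $c-\tilde O(R^{-1/2}+\varepsilon)$. This proves Proposition 2 when $R\ge\ell^{c'}$, for a numerical constant $c'$ independent of $C_1$.

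#### 5.5.3 The case of few antennas

Now let $R<\ell^{c'}$. By (6), $s^2/L=\tilde O(\varepsilon^{100})$. We keep only the first two antennas and rescale by $\sqrt R$, which costs a factor $\tilde O(1)$. So we may assume that the $b_j\in\mathbb C^2$ are independent and circularly symmetric, with
$$\mathbb Eb_jb_j^H=c_j^2I_2,\qquad\|b_j\|=\tilde O(1).$$

Put $\mathcal E_jw=s^{-1/2}\Pi_jwb_j^H$. By Lemma 5, there is a fixed power $\Lambda\ge\ell$ of $\ell$ such that $\|\sum_{j\in J}\mathcal E_j\|\le\Lambda\sqrt{|J|/s}$ for every index set $J$. Let
$$\xi=\Lambda^{-4},\qquad J=\{1,\dots,\lfloor\xi^2s\rfloor\},$$
$$\mathcal E=\sum_{j\in J}\mathcal E_j,\qquad\mathcal H_0=\mathcal H-\mathcal E,\qquad\mathcal V_0=\sum_{j\notin J}\mathcal V_j .$$
The targets in $J$ are the held-out targets. They are independent of $\mathcal H_0$ and $\mathcal V_0$.

**Lemma 7.** *Fix $r\in\mathbb T^2$, and let $e_1,e_2$ be the coordinate vectors of $\mathbb C^2$. With probability at least $1-L^{-5}$, all $w$ and all $u\in\mathbb C^L$ satisfy*
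$$\|P(r)^\perp\mathcal H_0w\|_F\ge c\|w\|, \tag{17}$$
$$\sum_{m=1}^2\operatorname{dist}\big(ue_m^H,\ \operatorname{ran}\mathcal H_0+\mathcal V(r)\big)^2\ge c\|P(r)^\perp u\|^2. \tag{18}$$

*Proof.* Let $\varsigma^2=\frac1s\sum_{j\notin J}c_j^2\ge\frac12$. Let $H_mw$ be column $m$ of $\varsigma^{-1}P(r)^\perp\mathcal H_0w$, written in an orthonormal basis of $\mathcal A(r)^\perp$. Each $H_m$ has $L-3$ rows and between $L$ and $1.2L$ columns. By (8), all entries are uncorrelated, with variance $1/L$ and zero pseudo-covariances. We claim that
$$S=\begin{pmatrix}H_2&0\\H_1&-H_2\\0&H_1\end{pmatrix}\quad\text{satisfies}\quad c\|y\|\le\|Sy\|\le C\|y\|\ \text{ for all }y. \tag{19}$$

*The Gaussian case.* Suppose first that the entries are independent $\mathcal{CN}(0,1/L)$. We use the standard facts that, with probability $1-Ce^{-cL}$, such a matrix has norm at most $C$, and is bounded below by $c$ on a fixed subspace of dimension at most $0.9L$.

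Let $\mathcal K$ be the span of the right singular vectors of $H_2$ with singular value below $c$, including the kernel. Then $\dim\mathcal K\le0.3L+1$. Let $H_2^\dagger$ be the pseudoinverse of $H_2P_{\mathcal K}^\perp$, so that $H_2^\dagger H_2=P_{\mathcal K}^\perp$ and $\|H_2^\dagger\|\le1/c$.

Choose $\mathcal K'\subset\mathcal K^\perp$ of dimension $\dim\mathcal K$ containing $H_2^\dagger H_1\mathcal K$, as a function of $H_2$ and $H_1P_{\mathcal K}$. Given $H_2$, the matrix $H_1P_{\mathcal K}^\perp$ is independent of $H_1P_{\mathcal K}$. So the restriction of $H_1$ to $\mathcal K\oplus\mathcal K'$ is a Gaussian matrix with at most $0.7L$ columns, and is bounded below by $c$.

Let $\|S(w_1,w_2)\|=t$. The first block row gives $\operatorname{dist}(w_1,\mathcal K)=O(t)$. Applying $H_2^\dagger$ to the second row gives $\operatorname{dist}(w_2,\mathcal K\oplus\mathcal K')=O(t)$. The third row then gives $\|w_2\|=O(t)$, and the second row gives $\|w_1\|=O(t)$. This proves (19) in the Gaussian case.

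*The actual matrices.* Apply (T4) to
$$\begin{pmatrix}I&S\\S^H&0\end{pmatrix},$$
whose random part is a sum of independent centered terms indexed by $j\notin J$. Here $v=O(1)$, $v_*=O(1/L)$ and $K=\tilde O(s^{-1/2})$. With $t=10\log L$, its spectrum is within $\tilde O(s^{-1/6})$ of the Gaussian spectrum. Its eigenvalues are $1$ and $\frac12\big(1\pm\sqrt{1+4\sigma_i(S)^2}\big)$. So (19) is equivalent to this spectrum being bounded and bounded away from zero, and it transfers from the Gaussian case.

*Conclusion.* Taking $y=(w,0)$ in (19) gives (17). If the two distances in (18) are $t_1,t_2$, then there are $w_1,w_2$ with
$$\|(H_1w_1-P(r)^\perp u,\ H_2w_1)\|=t_1,\qquad\|(H_1w_2,\ H_2w_2-P(r)^\perp u)\|=t_2.$$
Hence $\|S(w_1,w_2)\|\le2(t_1+t_2)$. By (19),
$$\|P(r)^\perp u\|\le t_1+\|H_1w_1\|\le C(t_1+t_2).\qquad∎$$

By Fubini's theorem and Markov's inequality, it is likely that (17) and (18) hold for all $r$ outside a set of measure $L^{-3}$. Condition on such an outcome of the targets outside $J$. In particular, $\mathcal H_0$ is bounded below by $c$.

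Let $X_0$ and $X$ be the projectors onto the orthogonal complements of $\operatorname{ran}\mathcal H_0$ and of $\operatorname{ran}\mathcal H_0+\mathcal V_0$. Let $\mathcal Y=\mathcal H_0^\dagger\mathcal V_0$, where $\mathcal H_0^\dagger$ is the pseudoinverse. Both $\dim\mathcal Y$ and the rank of the projector $X_0-X$ are at most $6s$. We establish three likely estimates, for all $y\in\mathcal Y$ and $v_j\in\mathcal V_j$. Sums over $j$ now run over $J$.

**First estimate.**
$$\Big\|X\Big(\mathcal Ey+\sum_jv_j\Big)\Big\|_F^2\ge\sum_j\|X_0(\mathcal E_jy+v_j)\|_F^2-\varepsilon\Big(\|y\|^2+\sum_j\|v_j\|_F^2\Big). \tag{20}$$
Choose orthonormal coordinates on $\mathcal Y$ and on each $\mathcal V_j$, and multiply those of $\mathcal V_j$ by an independent random sign. Let $\Gamma_j$ be the matrix of the map $(y,(v_i)_{i\in J})\mapsto\mathcal E_jy+v_j$. The $\Gamma_j$ are independent and centered. By (8) and (10), $\mathbb E\Gamma_j\Gamma_j^H\preceq\tilde O(1/L)I$ on $\mathbb C^{2L}$. Therefore
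$$\mathbb E\Big\|\sum_{i\ne j}\Gamma_i^HX\Gamma_j\Big\|_F^2\le2\sum_{i\ne j}\mathbb E\|\Gamma_i^HX\Gamma_j\|_F^2=\tilde O(s^2/L),$$
$$\mathbb E\operatorname{tr}\sum_j\Gamma_j^H(X_0-X)\Gamma_j=\tilde O(s^2/L).$$
Markov's inequality gives (20).

**Second estimate.**
$$\|X_0v_j\|_F\ge c\Lambda^{-1}\|v_j\|_F. \tag{21}$$
It is likely that (17) holds at every $r_j$ with $j\in J$. If $\|v_j-\mathcal H_0w\|_F=t$, then (17) gives $\|w\|=O(t)$. Hence $\|v_j\|_F=O(\Lambda t)$.

**Third estimate.**
$$\sum_j\|X_0(\mathcal E_jy+v_j)\|_F^2\ge c\xi^2\operatorname{dist}(y,\mathcal Z)^2-\varepsilon\|y\|^2. \tag{22}$$
Define positive semidefinite matrices $G_j$ by
$$y^HG_jy=\operatorname{dist}\big(\Pi_jyb_j^H,\ \operatorname{ran}\mathcal H_0+\mathcal V_j\big)^2.$$
They are independent and have norm $\tilde O(1)$. Average over $b_j$ using (18), and then over $r_j$ using Lemma 6. This gives $\mathbb EG_j\succeq cP_{\mathcal Z}^\perp-O(L^{-3})I$. The left side of (22) is at least $\frac1s\sum_jy^HG_jy$, so (22) follows from (T1).

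**Conclusion.** Suppose that $w\perp\mathcal Z$ is a unit vector and
$$\|\mathcal Hw+v_0+v_J\|_F\le\xi^2,\qquad v_0\in\mathcal V_0,\quad v_J=\sum_{j\in J}v_j.$$
Applying $X$ gives $\|X(\mathcal Ew+v_J)\|_F\le\xi^2$. Since $\|\mathcal E\|\le\Lambda\xi$, we get $\|Xv_J\|_F\le2\Lambda\xi$.

By (20) with $y=0$ and by (21), $(\sum_j\|v_j\|_F^2)^{1/2}=O(\Lambda^2\xi)$. By Lemma 4(b), the same bound holds for $\|v_J\|_F$, and hence for $\|\mathcal H_0w+v_0\|_F$.

So $y=-\mathcal H_0^\dagger v_0\in\mathcal Y$ satisfies $\|w-y\|=O(\Lambda^2\xi)$. It follows that $\operatorname{dist}(y,\mathcal Z)\ge\frac12$ and
$$\|X(\mathcal Ey+v_J)\|_F=O(\Lambda^3\xi^2)=O(\xi/\Lambda).$$
But (20) and (22) bound the same quantity below by $c\xi$, because $\varepsilon\ll\xi^2$. This is a contradiction for large $C_0$. Hence $\|\mathcal Hw+v\|_F>\xi^2=\Lambda^{-8}$ for all $v\in\sum_{j\le s}\mathcal V_j$, which proves Proposition 2. ∎

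### 5.6 Proof of Theorem 1

We work on the events of Propositions 1 and 2 and Lemmas 4 and 5, and on the likely event $\|W\|_F/\sqrt s\le2/\sqrt{\mathrm{SNR}}$.

#### 5.6.1 Passing to a version of the truth

Consider any version (4). Given $w\in\mathbb C^{\mathcal I}$, put $w^\flat_{n+k}=\mathrm e(-n\tau_0)w_n$. This defines an isometry into $\mathbb C^{\mathcal I^+}$, and
$$\Pi(r_j')\,w\,b_j'^H=\bar\lambda\,\Pi(r_j)\,w^\flat b_j^H .$$
If $w^\star$ is the waveform of the version, this isometry maps $\operatorname{span}\{w^\star,\Delta_1w^\star\}$ onto $\mathcal Z$. The three vectors
$$a_j^{(0)}=\Pi(r_j')w^\star,\qquad a_j^{(1)}=\Pi(r_j')\Delta_1w^\star,\qquad a_j^{(2)}=\Delta_2\Pi(r_j')w^\star$$
span $\mathcal A(r_j)$. By (10), their Gram matrix and its inverse are $\tilde O(1)$. So Proposition 2 and Lemma 4(b) apply at every version, with losses $\tilde O(1)$.

#### 5.6.2 Showing that $\mathcal C$ contains a version

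By Lemma 4(b), $\|\mathcal Hy\|_F\ge\frac12\|y\|$ for $y\in\mathcal Z$. Together with Proposition 2 and $\|\mathcal H\|=\tilde O(1)$, this gives $\|w\|=\tilde O(\|\mathcal Hw\|_F)$ for all $w$.

By Proposition 1 and Lemma 5, the least-squares matrix of Step 3 differs by $\tilde O(\varepsilon^{1/8})$ from the corresponding matrix at a version. Hence $\theta^0$ is within $\tilde O(\varepsilon^{1/8})$ of that version in the norm $\|\cdot\|_\infty$.

Change $\tau_0$ by $\tilde O(\varepsilon^{1/8})/L$ to meet the constraint on the delays. Then multiply $\lambda$ by $1+\tilde O(\varepsilon^{1/8})$ to meet the constraint on $w$. The resulting version $\theta^\star$ lies in $\mathcal C$.

#### 5.6.3 Showing that the iteration contracts

Let $\mathcal J(\theta)$ be the derivative of $\mathcal F$. Let $\mathcal T$ be the space of increments with $\hat w^H\dot w=0$ and $\sum_j\dot\tau_j=0$. We claim that
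$$\|\dot\theta\|=\tilde O\big(\|\mathcal J(\theta^\star)\dot\theta\|_F\big)\qquad\text{for }\dot\theta\in\mathcal T. \tag{23}$$
Put $\zeta=\|\mathcal J(\theta^\star)\dot\theta\|_F$, and let $b_j'$ be the attenuations of $\theta^\star$. Proposition 2 gives $\dot w=\alpha w^\star+\beta\Delta_1w^\star+\tilde O(\zeta)$ for some scalars $\alpha,\beta$. Hence
$$s^{-1/2}\Big\|\sum_j\Big[a_j^{(0)}(\dot b_j+\bar\alpha b_j')^H+(L\dot\tau_j+\beta)\,a_j^{(1)}b_j'^H+L\dot\nu_j\,a_j^{(2)}b_j'^H\Big]\Big\|_F=\tilde O(\zeta).$$
By Lemma 4(b), the root mean squares of $\|\dot b_j+\bar\alpha b_j'\|$, $|L\dot\tau_j+\beta|$ and $|L\dot\nu_j|$ are $\tilde O(\zeta)$. Since $\sum_j\dot\tau_j=0$, we get $\beta=\tilde O(\zeta)$. Since $\hat w^H\dot w=0$ and $|\hat w^Hw^\star|\ge c\kappa^{-2}$, we then get $\alpha=\tilde O(\zeta)$. This proves (23).

On $\mathcal C$, the first and second derivatives of $\mathcal F$ are sums of boundedly many expressions of the form treated in Lemma 5. That lemma gives
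$$\|\mathcal J(\theta)\|=\tilde O(1),\qquad\|D^2\mathcal F(\theta)[\dot\theta,\dot\theta']\|_F=\tilde O\big(\|\dot\theta\|\,\|\dot\theta'\|_\infty\big).$$
Thus $\mathcal J(\theta)=\mathcal J(\theta^\star)+\tilde O(\varepsilon^{1/10})$ throughout $\mathcal C$.

Write $\mathcal F(\theta)-\mathcal F(\theta^\star)=\bar{\mathcal J}(\theta-\theta^\star)$, where $\bar{\mathcal J}$ is the average of $\mathcal J$ along the segment. Then
$$\nabla\mathcal L(\theta)=\mathcal J(\theta)^*\bar{\mathcal J}(\theta-\theta^\star)-s^{-1/2}\mathcal J(\theta)^*W.$$
By (23), the compression of $\mathcal J(\theta)^*\bar{\mathcal J}$ to $\mathcal T$ is within $\tilde O(\varepsilon^{1/10})$ of a symmetric operator with spectrum in $[\ell^{-c},\ell^c]$.

The projection onto $\mathcal C$ is nonexpansive and factors through the projection onto $\theta^0+\mathcal T$. Therefore
$$\|\theta^{t+1}-\theta^\star\|\le\big(1-\tfrac12\varepsilon\ell^{-c}\big)\|\theta^t-\theta^\star\|+\varepsilon\,\tilde O(\mathrm{SNR}^{-1/2}).$$
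Since $\|\theta^0-\theta^\star\|\le1$, iterating gives the bound of Theorem 1.

Finally, $|\Omega|\le L^4$ and $s,R\le L$, so Steps 1–3 have polynomial cost. The set $\mathcal C$ is a product of balls, intervals, a ball in a hyperplane, and a box cut by a hyperplane. The projection onto each factor is computed by rescaling, clipping or sorting, so each iteration also has polynomial cost. ∎
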